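# Spectral Bias on Arbitrary Data Without a Ridge

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression learns large-eigenvalue features first, but the eigenvalue problem on real data is rarely solvable. Lavie and Ringel bounded the learnability of a feature on any dataset through its eigenvalue on a symmetric auxiliary measure. Their bound is inversely proportional to the ridge, and they asked for a ridgeless version and for a guarantee of tightness. We give both for kernels of finite smoothness $\nu$, including Matérn kernels and the kernels of ReLU networks. The ridge is replaced by an effective ridge that is positive on every dataset and independent of the input dimension. For $\nu\le3$ it loses only a logarithmic factor in the number of samples. The resulting sample complexity is attained, up to logarithms, for every spherical harmonic of fixed degree. The threshold $\nu=3$ is exact: above it, Strassen's matrix multiplication algorithm produces datasets on which the loss is polynomial.

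## 1 Introduction

Kernel ridge regression (KRR) computes the posterior mean of a Gaussian process. It also describes very wide neural networks, through the neural network Gaussian process (NNGP) kernel and the neural tangent kernel (NTK) (Lee et al., 2018; Jacot et al., 2018). Its sample complexity is governed by *spectral bias*: eigenfunctions of the kernel with small eigenvalues need many samples. Symmetry determines these eigenvalues on idealized measures, but real datasets are not symmetric.

Lavie & Ringel (2024) bypassed this obstacle. They train on an arbitrary dataset $D$ of $P$ points with target $y$ and ridge $\sigma^2$, and evaluate the predictor on a symmetric measure $q$ with eigenpairs $(\lambda_i,\phi_i)$. Their main theorem bounds the learned fraction of the $\phi_i$ component:
$$
\mathcal L_i^{D,q}\le\frac{\lambda_iP}{\sigma^2}\,\frac{\sqrt{\mathbb E_D[\phi_i^2]\,\mathbb E_D[y^2]}}{|\mathbb E_q[\phi_iy]|}.\tag{1}
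$$

A wide network trained to zero loss has $\sigma=0$, and then (1) says nothing. For well-behaved random data, the high-frequency part of the kernel is known to act as a ridge. An arbitrary dataset may be clustered at many scales, and its kernel matrix may be nearly singular. Whether any effective ridge survives in the cross-dataset setting was left open by Lavie and Ringel.

In this work we show that one does. Its size depends on how quickly the feature and the target vary across the dataset, and on the smoothness $\nu$ of the kernel.

**Our contributions are:**

- We prove (1) with $\sigma^2$ replaced by an effective ridge that is never smaller and stays positive at $\sigma=0$ (Theorem 3.1). No assumption is made on the distribution, separation or dimension of the inputs.
- For $\nu\le3$, we show that this effective ridge is optimal up to logarithms (Proposition 4.1).
- In the same range, we determine up to logarithms the smallest dataset from which any given spherical harmonic of fixed degree can be learned (Theorem 4.2).
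- We show that for $\nu>3$, and for the Gaussian kernel, the effective ridge must decay polynomially in $P$ (Theorem 4.3).

### 1.1 Related Works

*Effective ridges & spectral bias.* Learning curves with an effective ridge were derived by Canatar et al. (2021) and Simon et al. (2023). Rigorous versions require independent samples and either a specific distribution or concentration of the eigenfunctions (Ghorbani et al., 2021; Misiakiewicz & Saeed, 2024; Rizzi et al., 2026). Karkada et al. (2025) predict the eigenstructure on image data with an ansatz that they prove in limiting cases for Gaussian data. These works predict more than an upper bound, but they do not cover arbitrary inputs.

*Bounds for arbitrary inputs.* Dimension counting and the conservation of learnability hold at zero ridge (Kamath et al., 2020; Simon et al., 2023). They control an average over targets, so they do not bound a given target on a given dataset. Bounding $\mathbf y^\top K^{-1}\mathbf y$ by a global norm of the target, as in Arora et al. (2019), gives at best $\mathcal L\le1$ for an eigenfunction. One can also add the smallest eigenvalue of $K$ to $\sigma^2$ in (1). For the ReLU NTK on $\delta$-separated inputs, Karhadkar et al. (2024) bound that eigenvalue by $\tilde\Omega(d^{-3}\delta^2)$. A single near-duplicate pair destroys any bound of this kind. Smallest training sets are studied in machine teaching; see Kumar et al. (2021) for kernel classifiers.

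*Techniques.* Our proof patches local polynomials as in Whitney (1934), using random partitions as in the Lipschitz extension method of Lee & Naor (2005). The partitions are a smoothed form of ball carving (Charikar et al., 1998; Andoni & Indyk, 2006), made stationary by the exponential tilt of Brown & Resnick (1977). Reading a random partition as a kernel follows Rahimi & Recht (2007). Telescoping logarithms of ball sizes follows Fakcharoenphol et al. (2004). The example behind Theorem 4.3 was suggested by the gap between the rank of matrix multiplication (Strassen, 1969) and its nuclear norm (Derksen, 2016).

## 2 Cross-Dataset Learnability

Let $k$ be a positive semidefinite kernel on $\mathcal X\subseteq\mathbb R^d$, and let $D=\{(x_\mu,y(x_\mu))\}_{\mu=1}^P$. Inputs may repeat and may depend on the target. For a function $f$, write $\mathbf f=(f(x_\mu))_\mu$ and $\mathbb E_D[f]=P^{-1}\sum_\mu f(x_\mu)$. For $\sigma\ge0$ the predictor is
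$$
\hat f_D=\sum_\mu a_\mu k(\cdot,x_\mu),\qquad a=(K+\sigma^2I)^{+}\mathbf y,\qquad K_{\mu\mu'}=k(x_\mu,x_{\mu'}),
$$
where $+$ denotes the pseudoinverse.

Let $q$ be a probability measure with $k(x,\cdot)\in L^2(q)$ for all $x$, and put $\hat K_qh(x)=\mathbb E_{x'\sim q}[k(x,x')h(x')]$. Let $\hat K_q\phi_i=\lambda_i\phi_i$ with $\lambda_i>0$ and $\mathbb E_q[\phi_i^2]=1$. This equation must hold at the training inputs, which is the role of the support condition of Lavie and Ringel. Their *cross-dataset learnability* is
$$
\mathcal L_i^{D,q}=\frac{\mathbb E_q[\phi_i\hat f_D]}{\mathbb E_q[\phi_iy]},
$$
defined when the denominator is nonzero.

### 2.1 Rough Kernels

**Definition 2.1.** For $\nu>0$ let
$$
k_\nu(x,x')=\int_1^\infty e^{-t|x-x'|^2/2}\,t^{-1-\nu}\,dt .
$$
A kernel $k$ is *$\nu$-rough with constant $c_k\ge0$* if $k-c_kk_\nu$ is positive semidefinite on $\mathcal X$.

Every kernel qualifies with $c_k=0$. The following qualify with a constant $c_k>0$ that does not depend on $d$ (Appendix B).

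| Kernel | Domain | $\nu$ |
|---|---|---|
| Matérn of smoothness $\nu$, fixed length scale | $\mathbb R^d$ | $\nu$ |
| NTK of a fully connected ReLU network with biases, fixed depth | $\mathbb S^{d-1}$ | $1/2$ |
| NNGP kernel of the same network | $\mathbb S^{d-1}$ | $3/2$ |
| $\sum_jb_j(x\cdot x')^j$ with $b_j\ge c(j+1)^{-1-\nu}$ | $\mathbb S^{d-1}$ | $\nu$ |

### 2.2 Variation on the Dataset

Put $m=\lceil\nu\rceil-1$. The norm $\|\nabla^jp(x)\|$ is the operator norm of the $j$-th derivative as a multilinear form.

**Definition 2.2.** $S_D(f)$ is the infimum of all $S$ for which there are polynomials $p_1,\dots,p_P$ of degree at most $m$ with
$$
p_\mu(x_\mu)=f(x_\mu),\qquad\|\nabla^jp_\mu(x_\mu)\|\le S,\qquad\|\nabla^j(p_{\mu'}-p_\mu)(x_\mu)\|\le S|x_\mu-x_{\mu'}|^{m+1-j}\tag{2}
$$
for all $\mu,\mu'$ and $0\le j\le m$. For $\mathbf f\ne0$, set $\rho_D(f)=\mathbb E_D[f^2]/S_D(f)^2\in(0,1]$.

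This is Whitney's norm. It is always finite and depends only on the values of $f$ on the dataset. For $\nu\le1$, which covers the ReLU NTK and the Laplace kernel, it is the larger of $\max_\mu|f(x_\mu)|$ and the Lipschitz constant of $f$ on the training inputs. For any $\nu$, Taylor's theorem gives $S_D(f)\le S$ if the derivatives of orders $0,\dots,m+1$ are bounded by $S$ on the convex hull of the inputs.

## 3 A Ridgeless Bound on Cross-Dataset Learnability

**Theorem 3.1.** *For every $\nu>0$ there is a constant $c_\nu>0$, depending only on $\nu$, with the following property. Let $k$ be $\nu$-rough with constant $c_k$, let $\sigma\ge0$ with $\sigma+c_k>0$, and let $D$ be any dataset of $P$ points. Define*
$$
\Gamma_P=(1+\log P)^{\nu+\lfloor\nu\rfloor}\,P^{(\lceil\nu\rceil-3)_+},\qquad
\kappa(f)=\frac{c_\nu c_k\,\rho_D(f)^{\min(\nu,1)}}{\Gamma_P},\qquad
\sigma_{\rm eff}^2(f)=\max\{\sigma^2,\kappa(f)\}.
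$$
*Then*
$$
\big|\mathcal L_i^{D,q}\big|\le\frac{\lambda_iP}{\sigma_{\rm eff}(\phi_i)\,\sigma_{\rm eff}(y)}\,\frac{\sqrt{\mathbb E_D[\phi_i^2]\,\mathbb E_D[y^2]}}{|\mathbb E_q[\phi_iy]|}.\tag{3}
$$
*More generally, for every $h\in L^2(q)$,*
$$
\big|\mathbb E_q[h\hat f_D]\big|\le\frac{P\sqrt{\mathbb E_D[(\hat K_qh)^2]\,\mathbb E_D[y^2]}}{\sigma_{\rm eff}(\hat K_qh)\,\sigma_{\rm eff}(y)}.\tag{4}
$$
*If a function under a square root vanishes on $D$, the right side is read as zero.*

The proof is in Appendix A.

Since $\sigma_{\rm eff}\ge\sigma$, (3) implies (1) for every kernel. For $c_k>0$ it remains finite at $\sigma=0$. For $\nu\le3$ the factor $\Gamma_P$ is polylogarithmic. For the ReLU NTK,
$$
\kappa(f)=\frac{c}{\sqrt{1+\log P}}\cdot\frac{\sqrt{\mathbb E_D[f^2]}}{S_D(f)},
$$
which can be computed from pairs of samples without inverting a matrix. For example, suppose the labels are $\pm1$ and opposite classes are at distance at least $\gamma$ on the sphere. Then $\kappa(y)\ge c\gamma/(2\sqrt{1+\log P})$, however tightly each class is clustered.

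**Corollary 3.2.** *If $\mathcal L_i^{D,q}\ge1-\epsilon>0$, then*
$$
P\ge(1-\epsilon)\,\frac{\sigma_{\rm eff}(\phi_i)\,\sigma_{\rm eff}(y)}{\lambda_i}\,\frac{|\mathbb E_q[\phi_iy]|}{\sqrt{\mathbb E_D[\phi_i^2]\,\mathbb E_D[y^2]}}.
$$
*In particular, whatever the ridge,*
$$
P\,\Gamma_P\ge c_\nu c_k(1-\epsilon)\,\frac{|\mathbb E_q[\phi_iy]|}{\lambda_i\,S_D(\phi_i)\,S_D(y)}.\tag{5}
$$

The first inequality rearranges (3). The second also uses $\rho^{\min(\nu,1)}\ge\rho$.

### 3.1 Rotation Symmetry and the Auxiliary Measure $q$

For the rest of the main text, the inputs lie on $\mathbb S^{d-1}$ and $q$ is uniform. The kernel is $k(x\cdot x')$, where $k(t)=\sum_jb_jt^j$ has summable coefficients $b_j\ge0$ that do not depend on $d$. We say that $k$ has *order $\nu$* if $b_j\asymp(j+1)^{-1-\nu}$.

The space $\mathbb Y_\ell$ of spherical harmonics of degree $\ell$ is an eigenspace of $\hat K_q$. Write $N_\ell$ for its dimension and $\lambda_\ell$ for its eigenvalue. The Funk–Hecke formula for $t^\ell$ and the identity $\sum_\ell N_\ell\lambda_\ell=k(1)$ give
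$$
\frac{b_\ell\,\ell!}{d(d+2)\cdots(d+2\ell-2)}\le\lambda_\ell\le\frac{k(1)}{N_\ell}.\tag{6}
$$

A symmetric multilinear form on Euclidean space attains its norm on the diagonal (Banach, 1938). Hence a homogeneous polynomial of degree $\ell\ge1$ satisfies $\|\nabla^j\phi\|\le\ell^j\|\phi\|_\infty$ on the unit ball. So on every dataset
$$
S_D(\phi)\le\ell^{m+1}\|\phi\|_\infty\qquad(\phi\in\mathbb Y_\ell).\tag{7}
$$
For $y=\phi$, (5) and (7) give a sample complexity bound that involves neither the ridge nor the dataset.

Lavie and Ringel asked for an effective ridge expressed through the spectrum on $q$. Let $k$ have order $\nu<1$ and put $\ell_*=(1+\log P)/\rho_D(f)$. Then $\kappa(f)\asymp\ell_*^{-\nu}\asymp\sum_{j>\ell_*}b_j$. The kernel $t^j$ has trace one and contributes only to degrees at most $j$, so
$$
\kappa(f)\ge c\sum_{\ell>\ell_*}N_\ell\lambda_\ell .
$$
Thus the modes of $q$ above degree $\ell_*$ act as a ridge on every dataset.

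## 4 Tightness

In this section and the next, the target is a normalized harmonic $y=\phi$, and $\mathcal L$ denotes its cross-dataset learnability. We first show that the form of the effective ridge cannot be improved.

**Proposition 4.1.** *Let $k$ have order $\nu\ne1$, let $d$ be even, and let $0<\theta\le\pi/4$. There are $\phi\in\mathbb Y_2$ and a dataset of $P=d$ points with $\rho_D(\phi)\asymp\theta^2$ such that, for every $\sigma\ge0$, the right side of (3) is at most $C\,\Gamma_P\,\mathcal L$. The constants depend only on $k$. For $\nu=1$ the same holds with an extra factor $\log(e/\theta)$.*

Next we show that the sample complexity is captured for every feature. Let $P^*(\epsilon)$ be the least $P$ for which some dataset and some ridge achieve $\mathcal L\ge1-\epsilon$. For $\psi\in\mathbb Y_\ell$ let
$$
\|\psi\|_*=\max\{\mathbb E_q[\psi h]:h\in\mathbb Y_\ell,\ \|h\|_\infty\le1\},
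$$
which is a nuclear norm for harmonic polynomials. Put
$$
\beta_\epsilon(\phi)=\min\{\|\psi\|_*^2:\psi\in\mathbb Y_\ell,\ \mathbb E_q[(\psi-\phi)^2]\le\epsilon\}\le1 .
$$

**Theorem 4.2.** *Let $b_j\ge c(j+1)^{-1-\nu}$ with $c>0$ and $\nu\le3$. Fix $\ell\ge1$ and $0<\epsilon<1/2$. There are $C$ and $d_0$, depending only on $k,\ell,\epsilon$, such that for all $d\ge d_0$ and every normalized $\phi\in\mathbb Y_\ell$,*
$$
P^*(\epsilon)\ge\frac{1}{C\log^6d}\cdot\frac{\beta_\epsilon(\phi)}{\lambda_\ell},\qquad
P^*(2\epsilon)\le1+C\log^{4\ell}d\cdot\frac{\beta_\epsilon(\phi)}{\lambda_\ell}.
$$

On the best possible dataset, therefore, $\beta_\epsilon(\phi)$ takes the place of the ridge in the rule $P^*\approx\sigma^2/\lambda$. This number does not depend on the kernel.

Finally, a power of $P$ in $\Gamma_P$ is unavoidable for $\nu>3$. Read the first $3n^2$ coordinates of $x$ as three $n\times n$ matrices $X_1,X_2,X_3$, and let $\phi\propto\operatorname{tr}(X_1X_2X_3)$. This is a cubic harmonic.

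**Theorem 4.3.** *Fix $0<\epsilon<1$, and let $n\ge2$ be a power of two.*

*(a) If $b_j\ge c(j+1)^{-1-\nu}$ with $c>0$ and $\nu\le3$, then $P^*(\epsilon)\ge c'n^3/\log^6n$ for every $d\ge3n^2$. Here $c'>0$ depends only on $k$ and $\epsilon$.*

*(b) Suppose $b_3>0$ and $\sum_jj^3b_j<\infty$. Let $M=\lceil k'''(1)/(6b_3\epsilon)\rceil$ and $d=3n^2+M$. There is a dataset of $P=32Mn^{\log_27}$ points with $\mathbb E_D[\phi^2]\ge\frac12\|\phi\|_\infty^2$ on which ridgeless regression has $\mathcal L\ge1-\epsilon$. On this dataset, an inequality $\mathcal L\le\lambda_3P\,\mathbb E_D[\phi^2]/\kappa$ can hold only if $\kappa\le C_{k,\epsilon}P^{-0.06}$.*

Part (b) covers the Gaussian kernel and every kernel of order $\nu>3$. By (7), $\rho_D(\phi)$ is bounded below on its datasets. So **among kernels of order $\nu$, the ridgeless bound (3) holds with a polylogarithmic $\Gamma_P$ if and only if $\nu\le3$.** The three results of this section are proved in Appendix C.

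## 5 Vignettes

### 5.1 Parity at Zero Ridge

Lavie and Ringel showed that parity needs $\sigma^2(4e/3^{3/2})^d$ samples from the hypercube, up to factors polynomial in $d$. We remove the factor $\sigma^2$.

Let $\phi\propto x_1\cdots x_d$, in coordinates. The maximum of $\prod_ix_i^2$ on the sphere is $d^{-d}$, and its mean is $\prod_{j=0}^{d-1}(d+2j)^{-1}$. Therefore
$$
\|\phi\|_\infty^2=\prod_{j=0}^{d-1}\Big(1+\frac{2j}d\Big)\le\exp\Big(d\int_0^1\log(1+2s)\,ds\Big)=\Big(\frac{3^{3/2}}e\Big)^d .
$$
Also $N_d\ge\binom{2d-2}{d}\ge c\,4^d/\sqrt d$ for $d\ge2$. For the ReLU NTK or NNGP kernel, (5)–(7) show that $\mathcal L\ge1-\epsilon$ requires
$$
P\,\Gamma_P\ge c\,(1-\epsilon)\,d^{-13/2}\Big(\frac{4e}{3^{3/2}}\Big)^d .
$$
This holds for every $\sigma\ge0$, with inputs placed anywhere on the sphere.

### 5.2 Random Harmonics with the ReLU NTK

Let $\phi$ be uniform on the unit sphere of $\mathbb Y_\ell$, with $\ell\ge1$ fixed. We use the cap bound (Ball, 1997): a coordinate $v$ of a uniform point of $\mathbb S^{N-1}$ satisfies
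$$
\Pr(|v|>s)\le2e^{-Ns^2/2}.\tag{8}
$$

Suppose first that the inputs do not depend on $\phi$. By the addition formula, the functional $\phi\mapsto\phi(x)$ has norm $\sqrt{N_\ell}$. By the gradient bound preceding (7), $\phi\mapsto\phi(x)-\phi(x')$ then has norm at most $\ell\sqrt{N_\ell}\,|x-x'|$. A union bound gives $S_D(\phi)^2\le2\ell^2\log(2P^2/\delta)$ with probability at least $1-\delta$. On this event, for every ridge,
$$
\mathcal L\le C\ell\,\lambda_\ell P\,\log(eP/\delta)\sqrt{\mathbb E_D[\phi^2]} .
$$

Now let the inputs be chosen after seeing $\phi$. The supremum of $|\phi|$ is at most twice its maximum on a $1/(2\ell)$-net, which can be taken of size at most $(1+4\ell)^d$. So (8) gives $\|\phi\|_\infty^2\le C_\ell d$ with probability at least $1-e^{-d}$. On this event, (5)–(7) show that *every* dataset with $\mathcal L\ge1/2$ has $P\sqrt{1+\log P}\ge c\,d^{\ell-1}$. Tailoring the data to the target thus lowers the usual $d^\ell$ by at most a factor of about $d$.

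## 6 Outlook

The spectrum on a symmetric measure limits what a rough kernel can learn from any dataset, even under exact interpolation. For smoother kernels, tight clusters of inputs reveal third derivatives of the target, and algebraic cancellations become available to the learner.

Several questions remain. We have not optimized the logarithmic factors, and for $\nu>3$ we do not know the best power of $P$. We have not verified roughness for convolutional or transformer kernels. Finally, like (1), our bounds concern learnability measured on $q$, and we make no claim about the test error under the data distribution.

## A Proof of the Main Theorem

Put $\Lambda=1+\log P$. For $a\in\mathbb R^P$ and $t\ge0$ define
$$
\mathcal E_t(a)=\sum_{\mu,\mu'}a_\mu a_{\mu'}e^{-t|x_\mu-x_{\mu'}|^2/2}=\mathbb E_g\Big|\sum_\mu a_\mu e^{i\sqrt t\,g\cdot x_\mu}\Big|^2,\qquad
\|a\|_\nu^2=\int_1^\infty\mathcal E_t(a)\,t^{-1-\nu}dt,
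$$
where $g\sim N(0,I_d)$. Roughness gives $a^\top Ka\ge c_k\|a\|_\nu^2$. Products of vectors in $\mathbb R^P$ are entrywise. In this appendix, $C$ depends only on $\nu$, and "all moments finite" includes finite total mass.

**Proposition A.1.** *For all $a\in\mathbb R^P$ and all $f$ with $\mathbf f\neq0$,*
$$
(a^\top\mathbf f)^2\le C\,P\,\Gamma_P\,\rho_D(f)^{-\min(\nu,1)}\,\mathbb E_D[f^2]\,\|a\|_\nu^2 .
$$

*Proof of Theorem 3.1, given the proposition.* Let $c_\nu=1/C$ and $K_\sigma=K+\sigma^2I$. The proposition and the inequality $(a^\top\mathbf f)^2\le P\,\mathbb E_D[f^2]\,|a|^2$ together give
$$
(a^\top\mathbf f)^2\le\frac{P\,\mathbb E_D[f^2]}{\sigma_{\rm eff}^2(f)}\;a^\top K_\sigma a.\tag{9}
$$
Take $a=K_\sigma^+\mathbf y$, so that $a^\top K_\sigma a=a^\top\mathbf y$. With $f=y$, (9) gives $a^\top K_\sigma a\le P\,\mathbb E_D[y^2]/\sigma_{\rm eff}^2(y)$. With $f=\hat K_qh$ we have $a^\top\mathbf f=\mathbb E_q[h\hat f_D]$, so (9) gives (4). Taking $h=\phi_i$ gives (3), because $\rho_D$ is invariant under scaling. ∎

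To prove the proposition, we write $f$ as a sum over scales of local polynomials, glued by random partitions of unity. The next two lemmas control the gluing and the polynomials.

### A.1 Soft Random Partitions

**Lemma A.2.** *There is a universal measure $\pi$ on $[4,\infty)$, with all moments finite, such that the following holds. For all inputs $x_1,\dots,x_P$ and all $R>0$ there is a random finite family $\mathcal W$ of nonzero vectors $w\in[0,1]^P$, with $\sum_{w\in\mathcal W}w_\mu=1$ for each $\mu$, such that:*

1. *if $w_\mu w_{\mu'}>0$, then $|x_\mu-x_{\mu'}|\le R$;*
2. *$\mathbb E\,\#\{w:w_\mu>0\}\le2e$ for each $\mu$;*
3. *$\mathbb E\sum_w\mathcal E_t(wb)\le2\int\mathcal E_{t+u\Lambda/R^2}(b)\,\pi(du)$ for all $b\in\mathbb R^P$ and $t\ge0$.*

*Proof.* Rescale the inputs so that $R^2=16\Lambda$. On $\mathbb R\times\mathbb R^d$ take the measure $\mathsf Q=e^{-v}dv\otimes N(0,I_d)$, and put $U_x(v,g)=v+g\cdot x-|x|^2/2$. Since $\mathbb Ee^{g\cdot x-|x|^2/2}=1$, the image of $\mathsf Q$ under $U_x$ is $e^{-v}dv$.

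Let $F:\mathbb R\to[0,1]$ vanish on $(-\infty,0]$. Put $\tilde F(v)=F(v)e^{-v/2}$ and $\eta_F(s)=\int\tilde F(v+s)\tilde F(v)\,dv$. For two points let $z=(x+x')/2$ and $r=|x-x'|$. Integrating over $v$ and then shifting $g$ gives
$$
\int F(U_x)F(U_{x'})\,d\mathsf Q=e^{-r^2/8}\,\mathbb E_g\Big[e^{g\cdot z-|z|^2/2}\,\eta_F\big((g-z)\cdot(x-x')\big)\Big]=e^{-r^2/8}\,\mathbb E\,\eta_F(r\zeta),\tag{10}
$$
with $\zeta\sim N(0,1)$. For $F=1_{(0,\infty)}$ we have $\eta_F\le1$, so $\mathsf Q(U_x>0,\,U_{x'}>0)\le e^{-r^2/8}$.

Now fix a smooth $F$ that equals $1$ on $[1,\infty)$, and call the quantity in (10) $h(r)$. The function $\tilde F$ is Schwartz, so $\eta_F(s)=\int e^{i\xi s}\varphi(\xi)\,d\xi$ for a nonnegative Schwartz function $\varphi$. Hence
$$
h(r)=\int e^{-(\xi^2+1/4)r^2/2}\varphi(\xi)\,d\xi=\int e^{-sr^2/2}\,\pi_0(ds),
$$
where $\pi_0$ lives on $[1/4,\infty)$ and has all moments finite. Its mass is $\int F^2e^{-v}dv$, which is at most $M_0:=\int Fe^{-v}dv$.

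The set $\{\max_\mu U_{x_\mu}>0\}$ has measure $Z\in[1,P]$. Draw independent samples, indexed by $l=1,2,\dots$, from the normalized restriction of $\mathsf Q$ to this set. Let $F^l_\mu$ be the value of $F(U_{x_\mu})$ in draw $l$, and put
$$
w^l_\mu=F^l_\mu\prod_{l'<l}(1-F^{l'}_\mu).
$$
Each draw has $U_{x_\mu}\ge1$ with probability $1/(eZ)$. So almost surely only finitely many $w^l$ are nonzero, and $\sum_lw_\mu^l=1$. Summing geometric series, with $r=|x_\mu-x_{\mu'}|$, gives
$$
\mathbb E\,\#\{l:w^l_\mu w^l_{\mu'}>0\}\le\frac{e^{-r^2/8}}Z\sum_{l\ge1}\Big(1-\frac1{eZ}\Big)^{l-1}=e^{1-r^2/8},\tag{11}
$$
$$
\mathbb E\sum_lw^l_\mu w^l_{\mu'}=\frac{h(r)}Z\sum_{l\ge1}\Big(1-\frac{2M_0-h(r)}Z\Big)^{l-1}=\sum_{n\ge1}\Big(\frac{h(r)}{2M_0}\Big)^n=\int e^{-sr^2/2}\,\pi_1(ds).\tag{12}
$$
Here $\pi_1=\sum_{n\ge1}(\pi_0/2M_0)^{*n}$ lives on $[1/4,\infty)$. Its moments are finite, because the $n$-th term has $p$-th moment $O(2^{-n}n^p)$ for every integer $p\ge0$. Let $\pi$ be the image of $\pi_1$ under $s\mapsto16s$.

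By (11) with $r=0$, property 2 holds with $e$ in place of $2e$. By (12), property 3 holds as an equality without the factor $2$. By (11) and a union bound, property 1 fails with probability at most $\binom P2e^{1-2\Lambda}<1/2$. Condition on property 1. This at most doubles the expectation of any nonnegative quantity, which proves the lemma. ∎

### A.2 Polynomials on a Cluster

Put $\Theta=\Lambda^mP^{(m-2)_+}$.

**Lemma A.3.** *There is a measure $\omega$ on $[0,\infty)$, depending only on $m$ and with all moments finite, such that the following holds. Let $b\in\mathbb R^P$ be supported on $n$ indices whose inputs lie within distance $R$ of a point $z$. Let $p$ be a polynomial of degree at most $m$ with $R^j\|\nabla^jp(z)\|\le B$ for $0\le j\le m$. Then*
$$
\Big(\sum_\mu b_\mu p(x_\mu)\Big)^2\le nB^2\,\Theta\int\mathcal E_{v/(\Lambda R^2)}(b)\,\omega(dv).
$$

*Proof.* Assume $z=0$ and $R=1$, and let $T_j=\sum_\mu b_\mu x_\mu^{\otimes j}$. The sum to be bounded is $\sum_{j\le m}\langle\nabla^jp(0),T_j\rangle/j!$.

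The relevant inputs span a space of dimension at most $n$. On this space, a $j$-linear form of operator norm at most $B$ has squared Frobenius norm at most $n^{(j-1)_+}B^2$. To see this, fix all but one argument at basis vectors. Therefore
$$
\langle\nabla^jp(0),T_j\rangle^2\le nB^2P^{(m-2)_+}\|T_j\|_F^2.\tag{13}
$$
This is the only step at which the threshold $\nu=3$ enters.

Let $Y=\sum_\mu b_\mu(g\cdot x_\mu)^j$. Its Hermite component of degree $j$ has second moment $j!\|T_j\|_F^2$, so $\|T_j\|_F^2\le\mathbb EY^2$. Gaussian hypercontractivity gives $\mathbb EY^4\le9^m(\mathbb EY^2)^2$ for polynomials of degree at most $m$ (Janson, 1997).

Put $A^2=2\Lambda\log(8\cdot9^m)$. Let $\mathcal B$ be the event that $|g\cdot x_\mu|>A$ for some $\mu$ in the support of $b$. Then $\Pr(\mathcal B)\le2Pe^{-A^2/2}\le9^{-m}/4$. By Cauchy–Schwarz, $\mathbb E[Y^21_{\mathcal B}]\le\frac12\mathbb EY^2$.

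Fix a smooth compactly supported function $\chi_j(s)=\int e^{i\xi s}\hat\chi_j(\xi)\,d\xi$ that equals $s^j$ on $[-1,1]$. Outside $\mathcal B$ we have $Y=A^j\sum_\mu b_\mu\chi_j(g\cdot x_\mu/A)$. Cauchy–Schwarz in $\xi$ now gives
$$
\|T_j\|_F^2\le2\,\mathbb E[Y^21_{\mathcal B^c}]\le2A^{2j}\|\hat\chi_j\|_1\int|\hat\chi_j(\xi)|\,\mathcal E_{\xi^2/A^2}(b)\,d\xi .
$$
Each $\hat\chi_j$ is Schwartz, $A^2/\Lambda$ depends only on $m$, and $A^{2j}\le C\Lambda^m$. Combining this with (13) and summing over $j\le m$ proves the lemma. ∎

### A.3 Proof of Proposition A.1

Fix $S>S_D(f)$ and polynomials $p_\mu$ satisfying (2). Fix $R_0\in(0,1]$ and put $R_j=2^{-j}R_0$ for $j\ge-1$. For $j\ge0$, draw independent families $\mathcal W_j$ from Lemma A.2 with radius $R_j$.

**Step 1: anchors.** For each $w\in\mathcal W_j$, choose an index $c(w)$ uniformly among those whose input lies within $R_j$ of an input in the support of $w$. If $w_\mu>0$, this candidate set contains all inputs within $R_j$ of $x_\mu$, and only inputs within $2R_j=R_{j-1}$ of $x_\mu$.

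Let $n_i(\mu)$ count the indices whose input is within $R_i$ of $x_\mu$. Put $\delta_i(\mu)=\log(n_{i-1}(\mu)/n_i(\mu))$, so that $\sum_{i\ge0}\delta_i(\mu)\le\log P$. Condition on the families, and let $w\in\mathcal W_j$ have $w_\mu>0$. For $i\ge j$,
$$
\Pr\big(R_i<|x_{c(w)}-x_\mu|\le R_{i-1}\big)\le1-\frac{n_i(\mu)}{n_{i-1}(\mu)}\le\delta_i(\mu).
$$
For $i=j$ this holds because there are at most $n_{j-1}(\mu)$ candidates. For $i>j$ it holds because there are at least $n_{i-1}(\mu)$. Hence, conditionally on the families,
$$
\mathbb E|x_{c(w)}-x_\mu|^2\le R_j^2\,\varepsilon_j(\mu),\qquad\varepsilon_j(\mu)=\min\Big\{4,\ \sum_{i\ge j}4^{j-i+1}\delta_i(\mu)\Big\}.\tag{14}
$$
Let $e_j=P^{-1}\sum_\mu(\varepsilon_j(\mu)+\varepsilon_{j+1}(\mu))$. Then $e_j\le8$ and $\sum_je_j\le11\Lambda$.

**Step 2: one scale.** Define $f_j\in\mathbb R^P$ by $f_j(\mu)=\sum_{w\in\mathcal W_j}w_\mu\,p_{c(w)}(x_\mu)$. Once $2R_j$ is below the smallest nonzero distance between inputs, $f_j=\mathbf f$. Since the weights sum to one,
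$$
a^\top(f_{j+1}-f_j)=\sum_{w\in\mathcal W_j}\ \sum_{w'\in\mathcal W_{j+1}}\ \sum_\mu a_\mu w_\mu w'_\mu\,(p_{c(w')}-p_{c(w)})(x_\mu).
$$

Consider a pair $(w,w')$ whose common support $I$ is nonempty. For any $\mu\in I$, compare both polynomials with $p_\mu$ using (2). This shows that Lemma A.3 applies to the inner sum with $b=aww'$, $z=x_\mu$, $R=R_j$ and
$$
B_\mu=2^mSR_j^m\big(|x_{c(w)}-x_\mu|+|x_{c(w')}-x_\mu|\big).
$$
Use the smallest of these values, $B$, so that $|I|B^2\le\sum_{\mu\in I}B_\mu^2$. By (14), property 2 and the independence of the two families,
$$
\mathbb E\sum_{w,w'}|I|B^2\le C\,P\,S^2R_j^{2m+2}e_j .
$$

Let $\varpi$ be the sum of two measures: the image of $\omega\otimes\pi\otimes\pi$ under $(v,u,u')\mapsto v/\Lambda^2+u+4u'$, and the image of $\omega\otimes\pi$ under $(v,u)\mapsto v/\Lambda^2+u$. It lives on $[4,\infty)$, and $\int s^\nu\varpi(ds)\le C$. Put
$$
\Psi(R)=\int\mathcal E_{s\Lambda/R^2}(a)\,\varpi(ds).
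$$
Applying property 3 twice gives
$$
\mathbb E\sum_{w,w'}\int\mathcal E_{v/(\Lambda R_j^2)}(aww')\,\omega(dv)\le4\Psi(R_j).
$$
By Cauchy–Schwarz over the pairs and the randomness,
$$
\big|\mathbb E\,a^\top(f_{j+1}-f_j)\big|^2\le C\,P\,\Theta\,S^2R_j^{2m+2}e_j\,\Psi(R_j).\tag{15}
$$

For $f_0$, apply Lemma A.3 to $b=aw$ and $p=p_{c(w)}$. Since $R_0\le1$, (2) allows $B_\mu=|f(x_\mu)|+(1+2^{m+1})SR_0$. The same argument with one family gives
$$
\big|\mathbb E\,a^\top f_0\big|^2\le C\,P\,\Theta\,\big(\mathbb E_D[f^2]+S^2R_0^2\big)\,\Psi(R_0).\tag{16}
$$

**Step 3: summing the scales.** We claim that
$$
\sum_{j\ge0}R_j^{2(m+1-\nu)}e_j\le C\Lambda^{\lfloor\nu\rfloor-m}R_0^{2-2\nu}.
$$
If $\nu$ is not an integer, then $m+1>\nu$, and the claim follows from $e_j\le8$. If $\nu$ is an integer, then $m+1=\nu$, and it follows from $\sum_je_j\le11\Lambda$.

Write $a^\top\mathbf f=\mathbb E\,a^\top f_0+\sum_j\mathbb E\,a^\top(f_{j+1}-f_j)$. By (15), (16) and Cauchy–Schwarz over $j$,
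$$
(a^\top\mathbf f)^2\le C\,P\,\Theta\,\Lambda^{\lfloor\nu\rfloor-m}\,R_0^{-2\nu}\big(\mathbb E_D[f^2]+S^2R_0^2\big)\sum_{j\ge0}R_j^{2\nu}\Psi(R_j).
$$
Fix $r\in(0,1]$ and integrate over $R_0\in[r/2,r]$ against $dR_0/R_0$. The last sum integrates to
$$
\int_0^rR^{2\nu}\Psi(R)\frac{dR}R=\frac12\int(s\Lambda)^\nu\int_{s\Lambda/r^2}^\infty\mathcal E_t(a)\,t^{-1-\nu}\,dt\;\varpi(ds)\le C\Lambda^\nu\|a\|_\nu^2 .
$$
Since $\Theta\Lambda^{\lfloor\nu\rfloor-m+\nu}=\Gamma_P$, we obtain
$$
(a^\top\mathbf f)^2\le C\,P\,\Gamma_P\,r^{-2\nu}\big(\mathbb E_D[f^2]+S^2r^2\big)\|a\|_\nu^2 .
$$
Take $r=\sqrt{\mathbb E_D[f^2]}/S$ if $\nu\le1$, and $r=1$ otherwise. Letting $S\downarrow S_D(f)$ completes the proof. ∎

## B Roughness of Standard Kernels

*Matérn kernels.* The Matérn kernel is a positive multiple of $\int_0^\infty e^{-t|x-x'|^2/2}e^{-\alpha/t}t^{-1-\nu}dt$. The multiple and $\alpha>0$ depend only on $\nu$ and the length scale. Roughness follows from $e^{-\alpha/t}\ge e^{-\alpha}$ for $t\ge1$.

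*Dot-product kernels.* On the sphere, the coefficient of $(x\cdot x')^j$ in $k_\nu$ is $\frac1{j!}\int_1^\infty e^{-t}t^{j-1-\nu}dt$. By Stirling's formula this is at most $C_\nu(j+1)^{-1-\nu}$. So $b_j\ge c(j+1)^{-1-\nu}$ implies roughness with $c_k=c/C_\nu$.

*ReLU kernels.* Estimates of the following kind appear in Bietti & Bach (2021) and Chen & Xu (2021). Let $\alpha_0(s)=\frac12+\frac1\pi\arcsin s$, and define $\alpha_1$ by $\alpha_1'=\alpha_0$ and $\alpha_1(0)=1/\pi$. Put $s=(t+\tau)/(1+\tau)$, where $\tau>0$ is the relative bias variance. Up to a positive factor and an added nonnegative constant, the one-hidden-layer NNGP kernel is $\alpha_1(s)$ and the NTK is $\alpha_1(s)+s\alpha_0(s)$.

As a function of $t$, $\alpha_0'(s)$ is proportional to $(1-t)^{-1/2}(1+2\tau+t)^{-1/2}$. Its Taylor coefficients are positive, because its series in $s$ has infinitely many positive terms and no negative ones. The second factor is analytic beyond the closed unit disc, so these coefficients are $\asymp(j+1)^{-1/2}$ by Darboux's method. Integrating once and twice shows that the NTK has order $1/2$ and the NNGP kernel has order $3/2$.

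Coefficientwise, $\alpha_1(s)\ge s/2$ and $\alpha_0(s)\ge1/2$. So in the depth recursions, each kernel dominates a positive multiple of the previous one, and roughness is inherited.

## C Proofs of the Tightness Results

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and write $k_x=k(\cdot,x)$. The spaces $\mathbb Y_j$ with $\lambda_j>0$ are orthogonal in $\mathcal H$, and $\langle\psi,F\rangle_{\mathcal H}=\mathbb E_q[\psi F]/\lambda_j$ for $\psi\in\mathbb Y_j$. For $y=\phi\in\mathbb Y_\ell$,
$$
\mathcal L=\lambda_\ell\,\boldsymbol\phi^\top(K+\sigma^2I)^+\boldsymbol\phi .\tag{17}
$$
Since $\phi\in\mathcal H$, the vector $\boldsymbol\phi$ lies in the range of $K$, so (17) is largest at $\sigma=0$. There $\hat f_D$ is the orthogonal projection of $\phi$ onto $V_D=\operatorname{span}\{k_{x_\mu}\}$, and
$$
\mathcal L=\frac{\|\hat f_D\|_{\mathcal H}^2}{\|\phi\|_{\mathcal H}^2}=1-\lambda_\ell\operatorname{dist}_{\mathcal H}(\phi,V_D)^2.\tag{18}
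$$

### C.1 Proof of Proposition 4.1

Let $\phi\propto f=\sum_{j\le d/2}x_{2j-1}x_{2j}$, in coordinates. Take as inputs the $d$ points $\cos\theta\,e_{2j-1}\pm\sin\theta\,e_{2j}$, where $f=\pm\frac12\sin2\theta$.

By (7), $S_D(f)\le2^m$. Conversely, (2) implies $|f(x_\mu)-f(x_{\mu'})|\le C_\nu S_D(f)|x_\mu-x_{\mu'}|$ on the sphere. Applied to one pair, this gives $C_\nu S_D(f)\ge\cos\theta$. Hence $\rho_D(\phi)\asymp\theta^2$.

Inputs from different pairs are orthogonal, so their contributions to $K\mathbf f$ cancel. Thus $K\mathbf f=\Delta\,\mathbf f$ with $\Delta=k(1)-k(\cos2\theta)$, and (17) gives
$$
\mathcal L=\frac{\lambda_2P\,\mathbb E_D[\phi^2]}{\sigma^2+\Delta}.
$$
Finally,
$$
\Delta\le\sum_jb_j\min(1,2j\theta^2)\le C\theta^{2\min(\nu,1)}\le C'\,\Gamma_P\,\kappa(\phi),
$$
with an extra factor $\log(e/\theta)$ if $\nu=1$. ∎

### C.2 Proof of Theorem 4.2

Write $\lambda=\lambda_\ell$ and $\beta=\beta_\epsilon(\phi)$. By (6), $1/\lambda\le Cd^\ell$.

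**Lower bound.** Suppose $\mathcal L\ge1-\epsilon$. We may take $\sigma=0$, and then $a^\top Ka=\|\hat f_D\|_{\mathcal H}^2\le1/\lambda$. Let $\psi$ be the degree-$\ell$ component of $\hat f_D$. By (18), $\mathbb E_q[(\psi-\phi)^2]\le\epsilon$. For $h\in\mathbb Y_\ell$ with $\|h\|_\infty\le1$, Proposition A.1 and (7) give
$$
\mathbb E_q[\psi h]^2=\lambda^2(a^\top\mathbf h)^2\le C\lambda^2P\,\Gamma_P\,a^\top Ka\le C\lambda P\,\Gamma_P .
$$
Hence $\beta\le C\lambda P\,\Gamma_P$. If $P\le1/\lambda$, then $\Gamma_P\le C\log^6d$ and the claim follows. Otherwise $P>1/\lambda\ge\beta/\lambda$.

**Upper bound.** Let $F_j$ denote the degree-$j$ component of $F\in\mathcal H$. We first show that for large $d$,
$$
\|F_\ell\|_\infty\le A\big(\|F\|_\infty+d^{-\ell}\|F\|_{\mathcal H}\big),\qquad A=C\log^{2\ell}d.\tag{19}
$$

Let $G_j$ be the Gegenbauer polynomial of $\mathbb S^{d-1}$ with $G_j(1)=1$. We use four standard facts (Atkinson & Han, 2012).

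- The mean of $F_j$ over $\{x':x\cdot x'=s\}$ is $F_j(x)G_j(s)$.
- $F_j(x)^2\le N_j\mathbb E_q[F_j^2]$. By Cauchy–Schwarz this gives $\sum_j|F_j(x)|\le\sqrt{k(1)}\,\|F\|_{\mathcal H}$.
- $G_j(s)=\mathbb E(s+i\sqrt{1-s^2}\,v)^j$, where $v$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. In particular, the leading coefficient of $G_j$ is at least one.
- For $j\ge\ell$, the derivative $G_j^{(\ell)}$ is a multiple of the Gegenbauer polynomial of degree $j-\ell$ for $\mathbb S^{d+2\ell-1}$.

By the third fact and (8), $|G_j(s)|\le2^{-j/2}+2e^{-(d-1)/8}$ for $|s|\le1/2$. Fix $x$, let $J=\lceil4\ell\log_2d\rceil$, and put $u(s)=\sum_{j\le J}F_j(x)G_j(s)$. For large $d$, the first two facts give
$$
|u|\le U:=\|F\|_\infty+d^{-\ell}\|F\|_{\mathcal H}\quad\text{on }[-\tfrac12,\tfrac12].
$$
Markov's inequality for polynomials gives $|u^{(\ell)}|\le(2J^2)^\ell U$ on that interval. Chebyshev's growth bound then gives $|u^{(\ell)}|\le4^J(2J^2)^\ell U$ on $[-1,1]$.

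Let $s$ be a coordinate of a uniform point of $\mathbb S^{d+2\ell-1}$. By the fourth fact, $\mathbb E\,u^{(\ell)}(s)=F_\ell(x)\,G_\ell^{(\ell)}$, and the constant $G_\ell^{(\ell)}$ is at least one. By (8), $\Pr(|s|>1/2)\le4^{-J}$ for large $d$. So $|F_\ell(x)|\le2(2J^2)^\ell U$, which proves (19).

Let $\psi$ attain $\beta$, and put $L=A\sqrt\beta/\lambda$. By (19), for all $F\in\mathcal H$,
$$
\langle\psi,F\rangle_{\mathcal H}=\mathbb E_q[\psi F_\ell]/\lambda\le L\|F\|_\infty+Ld^{-\ell}\|F\|_{\mathcal H}.
$$
By Hahn–Banach separation, $\psi$ lies within $Ld^{-\ell}$ of the closed convex hull of the compact set $\{\pm Lk_x\}$. Every point of this hull is the mean of a random element of that set. An average of $P$ independent copies has mean squared error at most $L^2k(1)/P$; this is Maurey's argument (Pisier, 1981). So some dataset of $P$ points has
$$
\sqrt\lambda\,\operatorname{dist}_{\mathcal H}(\phi,V_D)\le\sqrt\epsilon+A\sqrt{\beta/\lambda}\,\Big(d^{-\ell}+\sqrt{k(1)/P}\Big).
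$$
The term containing $d^{-\ell}$ is $O(Ad^{-\ell/2})$, which tends to zero. For $P=\lceil CA^2\beta/\lambda\rceil$ with $C$ and $d$ large, the right side is at most $\sqrt{2\epsilon}$. By (18), $\mathcal L\ge1-2\epsilon$. ∎

### C.3 Proof of Theorem 4.3

Let $f=\operatorname{tr}(X_1X_2X_3)$. It is a sum of $n^3$ distinct multilinear monomials, so it is harmonic and $\mathbb E_q[f^2]=n^3/(d(d+2)(d+4))$. Since $|f|\le\prod_i\|X_i\|_F$, we have $\|f\|_\infty^2=1/27$. This value is attained when each $X_i$ has the single nonzero entry $3^{-1/2}$ in position $(1,1)$. With $N_3=d(d-1)(d+4)/6$, (6) gives
$$
\lambda_3\|\phi\|_\infty^2\le k(1)/n^3.\tag{20}
$$

**Part (a).** By (5), (7) and (20), $P(1+\log P)^6\ge c''n^3$, with $c''>0$ depending only on $k$ and $\epsilon$. This implies the claim.

**Part (b).** Strassen's algorithm writes $f$ as a sum of $n^{\log_27}$ products of three real linear forms. Each product is a combination of four cubes, because $24\,abc=\sum_{s,s'=\pm1}ss'(a+sb+s'c)^3$. Hence
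$$
f(x)=\sum_{r\le Q}c_r(u_r\cdot x)^3,\qquad Q=4n^{\log_27},
$$
with unit vectors $u_r$ in the first $3n^2$ coordinates. Harmonicity gives $\sum_rc_ru_r=0$. The symmetric tensor $T=\sum_rc_ru_r^{\otimes3}$ of $f$ has $6n^3$ nonzero entries, all equal to $1/6$. Therefore
$$
\sum_rc_rf(u_r)=\|T\|_F^2=n^3/6,\qquad\|f\|_{\mathcal H}^2\le\|T\|_F^2/b_3=n^3/(6b_3).
$$

Let $z$ be one of the remaining $M$ basis vectors, and put $x_{z,r}(s)=\sqrt{1-s^2}\,z+su_r$. We claim that $s\mapsto k_{x_{z,r}(s)}$ is a $C^3$ curve in $\mathcal H$ near $0$. In the angle $\vartheta=\arcsin s$, its inner products are
$$
k(\cos(\vartheta-\vartheta'))=\sum_{l\in\mathbb Z}\gamma_le^{il(\vartheta-\vartheta')}.
$$
The function $\cos^j$ is the characteristic function of a sum of $j$ random signs. So $\gamma_l\ge0$ and $\sum_ll^6\gamma_l\le15\sum_jj^3b_j<\infty$. The curve is isometric to $(\sqrt{\gamma_l}\,e^{il\vartheta})_l$, which is $C^3$ by dominated convergence. This proves the claim.

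Write $\Delta_hg=h^{-3}\sum_{i=0}^3(-1)^{3-i}\binom3ig(ih)$ for the third difference quotient at $0$. As $h\to0$, the elements
$$
\xi_z^h=\sum_rc_r\,\Delta_h\big[s\mapsto k_{x_{z,r}(s)}\big]
$$
converge in $\mathcal H$ to a limit $\xi_z$. The function $k$ is $C^3$ on $[-1,1]$, so the chain rule gives
$$
\xi_z(x)=\sum_rc_r\Big[k'''(z\cdot x)(u_r\cdot x)^3-3k''(z\cdot x)(z\cdot x)(u_r\cdot x)\Big]=k'''(z\cdot x)\,f(x).
$$
We have $f(x_{z,r}(s))=s^3f(u_r)$ and $\Delta_h[s^3]=6$. The reproducing property and the continuity of $k'''$ then give
$$
\langle\xi_z,f\rangle_{\mathcal H}=n^3,\qquad\langle\xi_z,\xi_{z'}\rangle_{\mathcal H}=n^3k'''(z\cdot z').
$$

Let $\xi$ be the average of the $M$ elements $\xi_z$. Since $k'''(0)=6b_3$,
$$
\|\xi\|_{\mathcal H}^2\le n^3\big(6b_3+k'''(1)/M\big)\le6b_3n^3(1+\epsilon),\qquad\text{so}\qquad
\frac{\langle\xi,f\rangle_{\mathcal H}^2}{\|\xi\|_{\mathcal H}^2\|f\|_{\mathcal H}^2}\ge\frac1{1+\epsilon}>1-\epsilon .
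$$
For small $h$, this ratio still exceeds $1-\epsilon$ when $\xi$ is replaced by the average of the $\xi_z^h$. That average lies in $V_D$ for the $4QM=16Mn^{\log_27}$ inputs $x_{z,r}(ih)$. By (18), $\mathcal L\ge1-\epsilon$.

Now append equally many copies of a maximizer of $|f|$. By (18) this cannot decrease $\mathcal L$, and it gives $\mathbb E_D[\phi^2]\ge\frac12\|\phi\|_\infty^2$. Finally, if $\mathcal L\le\lambda_3P\,\mathbb E_D[\phi^2]/\kappa$, then (20) gives
$$
\kappa\le\frac{k(1)P}{(1-\epsilon)n^3}\le C_{k,\epsilon}P^{1-3/\log_27}\le C_{k,\epsilon}P^{-0.06}.\qquad∎
$$
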